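\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,pifont}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\rank}{\mathsf{rank}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{Why Can a PGM-Index Be So Flat?\\
\large A Short Proof for a Grid-Capped Construction on I.I.D.\ Gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The PGM-Index is a learned index that stacks piecewise linear models of error at most $\epsilon$. Liu et al.\ stated that, on $N$ keys whose gaps are i.i.d.\ with mean $\mu$ and variance $\sigma^2$, a PGM-Index has height and lookup time $O(\log\log N)$ and size $O(N/G)$ with high probability, where $G=\mu^2\epsilon^2/\sigma^2$. Their argument is a sketch, and Chen and Zhang have since shown that the height bound is false when every level is built by the standard greedy rule. We ask two questions: \ding{182} \emph{For which PGM-Index is the theorem true?} and \ding{183} \emph{How little does its proof need?} For question~\ding{182}, we keep the lower greedy levels and replace the upper ones by an equal-width grid and a single line. The result is a PGM-Index under the definition of Liu et al., and it is searched in the usual way. For every fixed $\epsilon\ge1$ and every fixed positive gap distribution with $0<\sigma^2<\infty$, it meets all three bounds with probability $1-O(1/N)$. For question~\ding{183}, the proof consists of one counting argument and two short estimates on the input gaps. It never studies the distribution of an internal level.
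\end{abstract}

\section{Introduction}\label{sec:intro}

A learned index uses small models to predict the position of a key in a sorted array, and then corrects the prediction by a local search~\cite{rmi}. The PGM-Index~\cite{pgm} fits the keys with line segments of error at most $\epsilon$, fits the starting points of those segments in the same way, and continues until one segment is left. A lookup performs one short search in each level, so its cost is governed by the height.

Liu et al.~\cite{liu} observed that PGM-Indexes are very flat in practice. Their main result (Theorems~4.3 and~4.4 there) states that, for i.i.d.\ gaps between keys, a PGM-Index has height and lookup time $O(\log\log N)$ and size $O(N/G)$ with high probability (w.h.p.). Here $G$ is a constant determined by $\epsilon$ and the gap distribution. They argue that the number of points covered by a segment is squared from each level to the next. The argument assumes that all segments of a level cover equally many points.

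Chen and Zhang~\cite{cz} showed that this assumption is not harmless. If every level is built greedily, as in the standard implementation, the expected height is $\Theta(\log N)$ for large fixed $\epsilon$ and gaps with a finite third moment. They obtain a doubly logarithmic expected height for a different structure, which needs a routing directory in each level. This leaves the following question.

\head{Q1: For Which PGM-Index Is the Theorem True?}
The definition in~\cite{liu} requires each level to respect the error bound, and leaves the choice of segments open. We prove the theorem for one explicit choice, which we call the \emph{capped} PGM-Index. Its lower levels are those of the standard index. Its top two levels are an equal-width grid and a line. We do not prove the height bound for the all-greedy index; by~\cite{cz}, that statement is false.

\head{Q2: Why Does the Theorem Have a Short Proof?}
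Coverage does not have to square. On any input, each greedy level at least triples the number of keys guaranteed to lie between consecutive starting points. After $O(\log\log N)$ levels, this number exceeds any given multiple of $\log N$. Now cut the key range into about $N/\ln N$ equal cells. W.h.p.\ each cell holds only $O(\log N)$ keys, so it holds at most one of the surviving starting points. One horizontal segment per cell therefore forms a valid next level. These segments are equally spaced, so a single line indexes them exactly.

\medskip
Our contributions, for i.i.d.\ positive gaps of finite nonzero variance, are as follows.
\ding{182} \textbf{Complete Proof.} We establish the height, time and space bounds of~\cite{liu} for the capped PGM-Index, for every fixed $\epsilon\ge1$ and for all queries simultaneously.
\ding{183} \textbf{Elementary Tools.} The only probabilistic tools are the inequalities of Markov, Chebyshev and McDiarmid. We use no limit theorem and no coverage estimate from earlier work.
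\ding{184} \textbf{Standard Index.} The same time and space bounds hold for the standard index once it is given a side table of $\lceil N/\ln N\rceil$ integers.

Section~\ref{sec:prelim} fixes the definitions and reviews known results. Section~\ref{sec:theory} gives the construction and the proof. Section~\ref{sec:related} discusses related work and the origin of the ideas, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

We recall the index ($\vartriangleright$ Section~\ref{subsec:index}) and then the existing bounds ($\vartriangleright$ Section~\ref{subsec:existing}). Table~\ref{tab:notation} lists the notation.

\begin{table}[t]
\centering\small
\caption{Notation.}\label{tab:notation}
\begin{tabular}{cl}
\toprule
\textbf{Notation} & \textbf{Description}\\\midrule
$k_1<\dots<k_N$ & the keys, with $N\ge3$\\
$g_i=k_i-k_{i-1}$ & the gaps, with mean $\mu$ and variance $\sigma^2$\\
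$\epsilon$, $B$ & the integer error bound $\epsilon\ge1$, and $B=2\epsilon+1$\\
$G$, $\kappa$ & the constants $G=\mu^2\epsilon^2/\sigma^2$ and $\kappa=1+\sigma^2/\mu^2$\\
$M$ & the number of segments in the greedy leaf level\\
$m$, $w$ & the cell count $m=\lceil N/\ln N\rceil$ and cell width $w=(k_N-k_1)/m$\\
$H$ & the height of the capped PGM-Index\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Learned Index}\label{subsec:index}

For a finite set $X$ of reals, let $\rank_X(q)$ be the number of elements of $X$ that are at most $q$. A \emph{lookup} asks for the rank of a real number $q$ among the keys. As usual, arithmetic, rounding, comparison and array access take constant time, and a stored number takes constant space. The next two definitions are Definitions~2.1 and~2.2 of~\cite{liu}, with the same error bound in all levels.

\begin{definition}[$\epsilon$-PLA]\label{def:pla}
An \emph{$\epsilon$-PLA} (piecewise linear approximation) on points $x_1<\dots<x_n$ is a list of segments $(s_t,a_t,b_t)$ with starting points $s_1<\dots<s_r$, $s_1\le x_1$, and slopes $a_t\ge0$, such that
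\[
|a_t(x_i-s_t)+b_t-i|\le\epsilon\qquad\text{whenever } s_t\le x_i<s_{t+1}.
\]
Here $s_{r+1}=+\infty$. We say that segment $t$ \emph{covers} these points $x_i$.
\end{definition}

\begin{definition}[PGM-Index]\label{def:pgm}
A \emph{PGM-Index} is a sequence of levels. Level~$0$, the leaf level, is an $\epsilon$-PLA on the keys. Each later level is an $\epsilon$-PLA on the starting points of the level below. The last level, the root, has one segment. The \emph{height} is the number of levels, and the \emph{size} is the total number of segments.
\end{definition}

As in~\cite{liu}, a starting point need not be a key and a segment may cover no point. We use this freedom in the grid level only.

Call a run of consecutive points \emph{feasible} if some line of nonnegative slope predicts all their indices within $\epsilon$. The \emph{greedy} $\epsilon$-PLA repeatedly covers the longest feasible prefix of the remaining points by a segment that starts at the first of them. It can be computed in linear time~\cite{orourke,pgm}. The \emph{standard} PGM-Index uses it in every level. We need two well-known properties~\cite{pgm}, which we include with their proofs.

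\medskip
\noindent\textbf{(P1)} \emph{Every greedy segment except the last covers at least $B$ points.} Indeed, a horizontal line fits any run of at most $2\epsilon+1$ points.

\medskip
\noindent\textbf{(P2)} \emph{The greedy runs form a partition into the fewest possible feasible runs.} Indeed, a sub-run of a feasible run is feasible. So, by induction on $t$, the first $t$ greedy runs reach at least as far as the first $t$ runs of any other such partition.

\medskip
By (P1), a greedy level on $n\ge2$ points has at most $\lceil n/3\rceil\le n/2$ segments. Hence the standard index has height at most $\log_2N$ and fewer than $2M$ segments, and it is built in $O(N)$ time.

\subsection{Existing Theoretical Results}\label{subsec:existing}

We work in the \emph{gap model} of~\cite{flv,liu}: the gaps $g_2,\dots,g_N$ are i.i.d.\ and positive, with mean $\mu$ and variance $0<\sigma^2<\infty$. As in~\cite{liu}, asymptotic statements fix $\epsilon$ and the gap distribution and let $N\to\infty$. Table~\ref{tab:results} collects the results for this model.

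Ferragina, Lillo and Vinciguerra~\cite{flv} showed that a leaf segment covers on the order of $G$ keys when $\epsilon\gg\sigma/\mu$. This gives $O(N/G)$ space, with the $O(\log N)$ lookup time that follows from (P1). Liu et al.~\cite{liu} applied the same estimate recursively and stated the height bound $O(\log_2\log_GN)=O(\log\log N)$.

That bound cannot hold for \emph{every} index allowed by Definition~\ref{def:pgm}, since one may cover just two points with each segment. It also fails for the standard index. Chen and Zhang~\cite[Theorem~4.2]{cz} prove that, for gaps with a finite third moment and every sufficiently large fixed $\epsilon$, its expected height is $\log N/\log C_\epsilon+O(1)$ for a constant $C_\epsilon>1$. Since this height never exceeds $\log_2N$, it cannot be $O(\log\log N)$ w.h.p. We quote this result only to explain why the construction has to be specified; our proof does not use it.

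Chen and Zhang also introduce RE-PGM. It promotes points at a fixed stride in rank, rather than the starting points of segments, and reconciles the two through bucket directories. It therefore lies outside Definition~\ref{def:pgm}. Its expected height is $\log_2\log_\epsilon N+O(1)$ when the gaps have a finite third moment and $N,\epsilon\to\infty$ with $\log\epsilon=o(\log N)$~\cite[Theorem~4.4]{cz}.

\begin{table}[t]
\centering\small
\caption{Results in the gap model. The third moment conditions refer to the gaps.}\label{tab:results}
\begin{tabular}{llll}
\toprule
\textbf{Index} & \textbf{Extra Assumptions} & \textbf{Lookup Time} & \textbf{Space}\\\midrule
Standard~\cite{flv} & $\epsilon\gg\sigma/\mu$ & $O(\log N)$ & $O(N/G)$\\
Standard~\cite{cz} & third moment, large $\epsilon$ & $\Theta(\log N)$ expected & $O(N/\epsilon^2)$\\
RE-PGM~\cite{cz} & third moment, $\epsilon\to\infty$ & $O(\log\epsilon\cdot\log\log_\epsilon N)$ expected & $O(N/\epsilon^2)$\\
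\textbf{Capped (ours)} & none & $O(\log\log N)$ w.h.p., all queries & $O(N/G)$\\
\bottomrule
\end{tabular}
\end{table}

\head{Our Results.}
We prove the bounds stated in~\cite{liu} for an index that satisfies Definition~\ref{def:pgm}. We assume only the gap model, and we do not need the condition $\epsilon\gg\sigma/\mu$. The construction does not need to know $\mu$ or $\sigma$.

\section{Why Is the Capped PGM-Index So Flat?}\label{sec:theory}

We describe the index ($\vartriangleright$ Section~\ref{subsec:construction}), prove the bounds ($\vartriangleright$ Section~\ref{subsec:analysis}), and apply them to uniform keys ($\vartriangleright$ Section~\ref{subsec:uniform}).

\subsection{Construction}\label{subsec:construction}

Let $m=\lceil N/\ln N\rceil$ and $w=(k_N-k_1)/m$, and put $c_t=k_1+(t-1)w$ for $1\le t\le m$. The \emph{capped PGM-Index} is built in three steps.

\medskip
\noindent\ding{182} \textbf{Greedy Levels.} Build the levels of the standard index, stopping at the first level $h\ge0$ in which any two starting points are at least $w$ apart. Let $S$ be the set of its starting points. If $|S|=1$, this level is the root and we are done.

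\medskip
\noindent\ding{183} \textbf{Grid Level.} Otherwise, add the $m$ horizontal segments $(c_t,\,0,\,\rank_S(c_t))$.

\medskip
\noindent\ding{184} \textbf{Root Level.} Add the single segment $(k_1,\,1/w,\,1)$.

\medskip
This is a PGM-Index on every input. The interval $(c_t,c_t+w]$ contains at most one point of $S$, so
\begin{equation}\label{eq:grid}
0\le\rank_S(q)-\rank_S(c_t)\le1\qquad\text{for all }q\in[c_t,c_t+w].
\end{equation}
As $S\subseteq[k_1,k_N]=[c_1,c_m+w]$, the grid level has error at most $1\le\epsilon$ on $S$. The root maps each $c_t$ to $t$, with no error.

The size is at most $2M+m$, because the greedy levels have fewer than $2M$ segments. The grid is filled by one scan of $S$, so the whole construction takes $O(N)$ time.

\subsection{Theoretical Analysis}\label{subsec:analysis}

The proof has three parts.

\smallskip
\noindent\ding{182} Lemma~\ref{lem:count} bounds the height when the keys are nowhere crowded, and Lemma~\ref{lem:spread} shows that this holds w.h.p.

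\noindent\ding{183} Lemma~\ref{lem:leaves} bounds the number of leaf segments.

\noindent\ding{184} Theorems~\ref{thm:height} and~\ref{thm:main} collect the height, space and time bounds.

\begin{lemma}[Height on Uncrowded Keys]\label{lem:count}
Let $L\ge1$ be an integer such that
\begin{equation}\label{eq:spread}
k_{i+L}-k_i\ge w\qquad\text{for all }1\le i\le N-L.
\end{equation}
Then $H\le\log_BL+3$.
\end{lemma}

\begin{proof}
By (P1) and induction on $j$, consecutive starting points of greedy level $j$ are keys whose ranks differ by at least $B^{j+1}$. If $h\ge1$, then level $h-1$ has two consecutive starting points less than $w$ apart. By~\eqref{eq:spread}, their ranks differ by less than $L$. Hence $B^h\le L$, which is also true when $h=0$. Finally, $H\le h+3$.
\end{proof}

\begin{lemma}[Random Keys Are Uncrowded]\label{lem:spread}
In the gap model, \eqref{eq:spread} holds for $L=\lfloor9\kappa\ln N\rfloor$ with probability at least $1-\kappa/N$.
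\end{lemma}

\begin{proof}
By Chebyshev's inequality, $k_N-k_1\le2\mu N$ except with probability at most $\sigma^2/(\mu^2N)=(\kappa-1)/N$. When this holds, $w\le2\mu\ln N$.

A gap $g$ has $\E[g^2]=\kappa\mu^2$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
\[
\E\big[e^{-g/(\kappa\mu)}\big]\le1-\frac1\kappa+\frac1{2\kappa}\le e^{-1/(2\kappa)}.
\]
The difference $k_{i+L}-k_i$ is a sum of $L\ge8\kappa\ln N$ independent gaps. Markov's inequality, applied to $e^{-(k_{i+L}-k_i)/(\kappa\mu)}$, gives
\[
\Pr\big[k_{i+L}-k_i<2\mu\ln N\big]\le N^{2/\kappa}\,e^{-L/(2\kappa)}\le N^2\cdot N^{-4}.
\]
A union bound over $i$ adds at most $1/N$ to the failure probability.
\end{proof}

For the space bound we use McDiarmid's inequality~\cite{mcdiarmid}: if $F$ is a function of $n$ independent random variables, and changing any one of them changes $F$ by at most $1$, then $\Pr[F\ge\E[F]+u]\le e^{-2u^2/n}$ for all $u>0$.

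\begin{lemma}[Leaf Count]\label{lem:leaves}
In the gap model, $\E[M]\le1+N/G$. Moreover, $M\le1+N/G+\sqrt{N\ln N}$ with probability at least $1-1/N$.
\end{lemma}

\begin{proof}
Scan the keys from left to right, starting a run at $k_1$. For a run that starts at $k_p$, predict ranks by the line $p+(x-k_p)/\mu$. Start a new run at any key where the error would exceed $\epsilon$ in absolute value. Let $Z_i$ indicate that a new run starts at $k_i$, and let $r_i\in[-\epsilon,\epsilon]$ be the signed error at $k_i$ of the line of its own run. Thus $r_1=0$.

Put $\xi_i=g_i/\mu-1$. If $Z_i=0$, then $r_i=r_{i-1}+\xi_i$. If $Z_i=1$, then $r_i=0$ and $|r_{i-1}+\xi_i|>\epsilon$. In both cases,
\[
r_i^2+\epsilon^2Z_i\le(r_{i-1}+\xi_i)^2.
\]
The variable $\xi_i$ is independent of $r_{i-1}$, with mean $0$ and variance $\epsilon^2/G$. Therefore
\[
\E[r_i^2]+\epsilon^2\,\E[Z_i]\le\E[r_{i-1}^2]+\epsilon^2/G.
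\]
Summing over $2\le i\le N$ gives $\sum_{i\ge2}\E[Z_i]\le N/G$. By (P2), $M\le1+\sum_{i\ge2}Z_i$, which proves the first claim.

Changing the gap $g_i$ translates $k_i,\dots,k_N$ by a common amount. If we cut an optimal partition between $k_{i-1}$ and $k_i$, all its runs remain feasible after the change. So, by (P2) and symmetry, $M$ changes by at most $1$. McDiarmid's inequality with $u=\sqrt{N\ln N}$ gives the second claim.
\end{proof}

\begin{theorem}[Height]\label{thm:height}
In the gap model, for all $N\ge3$ and $\epsilon\ge1$, the capped PGM-Index satisfies
\[
H\le\log_{2\epsilon+1}(\kappa\ln N)+5
\]
with probability at least $1-\kappa/N$. For fixed $\epsilon$ and a fixed gap distribution, this bound is $O(\log\log N)$. If also $G>1$, it is at most $\log_2\log_GN$ for all large $N$.
\end{theorem}

\begin{proof}
Combine Lemmas~\ref{lem:count} and~\ref{lem:spread}, using $9\le B^2$. The last claim holds because $B\ge3$ and $\log_2\log_GN=\log_2\ln N-\log_2\ln G$.
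\end{proof}

\begin{theorem}[Space and Time]\label{thm:main}
In the gap model, for all $N\ge3$ and $\epsilon\ge1$, the following holds with probability at least $1-(\kappa+1)/N$. The capped PGM-Index has size at most $2N/G+O(N/\ln N)$, and it answers every lookup in time $O(\log(\kappa\ln N)+\log B)$. The hidden constants are absolute. For fixed $\epsilon$ and a fixed gap distribution, the space is thus $O(N/G)$ and the lookup time is $O(\log\log N)$.
\end{theorem}

\begin{proof}
The size is at most $2M+m$, so the space bound follows from Lemma~\ref{lem:leaves}. By Theorem~\ref{thm:height}, it remains to check that the usual top-down search of~\cite{pgm} spends $O(\log B)$ time in each level.

Queries outside $[k_1,k_N)$ are answered at once, so let $k_1\le q<k_N$. Consider a level built on points $X=\{x_1<\dots<x_n\}$. We are given its last segment $(s,a,b)$ with $s\le q$, and we must find $i=\rank_X(q)$. This number is the segment to use in the level below or, at the leaf level, the answer.

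At the root added in step~\ding{184}, $i=\lfloor1+(q-k_1)/w\rfloor$. At the grid level, $i\in\{b,b+1\}$ by~\eqref{eq:grid}. At a greedy level, let $b'$ be the intercept of the next segment, or $b'=n$ if there is none. We claim that $y=\min\{a(q-s)+b,\ b'\}$ satisfies
\[
i-\epsilon\le y\le i+1+\epsilon.
\]
The given segment covers $x_i\le q$, and the next segment, if any, starts at a point of index greater than $i$. Since $a\ge0$, both terms of the minimum are at least $i-\epsilon$. If the given segment also covers $x_{i+1}>q$, the first term is at most $i+1+\epsilon$. Otherwise, either the next segment starts at $x_{i+1}$ or $i=n$, and then the second term is at most $i+1+\epsilon$. So a binary search among at most $2\epsilon+2$ positions finds $i$.
\end{proof}

\begin{corollary}[Standard Index with a Side Table]\label{cor:standard}
In the gap model, the bounds of Theorem~\ref{thm:main} also hold for the standard PGM-Index supplemented with $h$, $w$ and a table of $\lceil N/\ln N\rceil$ integers.
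\end{corollary}

\begin{proof}
Store the values $\rank_S(c_t)$ in the table. By~\eqref{eq:grid}, it leads a query to the correct segment of level $h$ in constant time, and the search continues as above. The whole standard index has fewer than $2M$ segments.
\end{proof}

\subsection{Case Study: Uniform Keys}\label{subsec:uniform}

Suppose that the keys are $N$ independent uniform samples from an interval, in sorted order. Their gaps are not independent. However, they are jointly distributed as i.i.d.\ exponential variables multiplied by one common random factor~\cite{pyke}. Translating or scaling the keys does not change the height or size of the capped index, because $w$ scales with them. Our bounds therefore apply with the constants of the exponential distribution, namely $\kappa=2$ and $G=\epsilon^2$. With probability at least $1-3/N$, the height is at most $\log_{2\epsilon+1}(2\ln N)+5$ and the size is at most $2N/\epsilon^2+O(N/\ln N)$, whatever the interval.

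\section{Related Work}\label{sec:related}

\noindent\textbf{Learned Indexes.}
Placing an equal-width table above a piecewise linear model is not our idea. RadixSpline~\cite{rs} indexes its spline points with a radix table, and the PGM-Index library~\cite{pgmlib} includes a bucketing variant with a lookup table over the segments. Equal-width cells on random keys are also classical in interpolation search~\cite{mt}. What we add is the observation that, above $O(\log\log N)$ greedy levels, such a table is itself a legal pair of PGM levels, and that this suffices to prove the bounds of~\cite{liu}.

\head{Learned Index Theories.}
Zeighami and Shahabi~\cite{zs} proved sub-logarithmic expected lookup times for piecewise constant indexes. Closest to our argument is the equal-split index of Croquevielle et al.~\cite{espc}. For keys and queries drawn from a square-integrable density of bounded support, it achieves expected time $O(\log\log N)$ with $O(N/\log N)$ cells, which is the number we use. It has no fixed error bound and is not a PGM-Index.

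Closest in aim is the work of Chen and Zhang~\cite{cz}, discussed in Section~\ref{subsec:existing}. It goes beyond ours in several directions: it finds exact fanout constants through a Brownian limit, treats non-uniform key densities, and avoids the sensitivity of equal-width cells to skew. For i.i.d.\ gaps, our route to a doubly logarithmic height avoids tracking coverage or variance from level to level, which is the mechanism in both~\cite{liu} and~\cite{cz}.

\head{Probabilistic Tools.}
Viewing the error of a line of slope $1/\mu$ as a random walk is due to Ferragina, Lillo and Vinciguerra~\cite{flv}. The telescoping sum in Lemma~\ref{lem:leaves} is the usual martingale argument behind Wald's second identity. The exponential moment bound in Lemma~\ref{lem:spread} is the standard one for sums of nonnegative variables; see Maurer~\cite{maurer}.

\section{Conclusion and Future Work}\label{sec:conclusion}

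For a fixed error bound and i.i.d.\ positive gaps of finite nonzero variance, a PGM-Index in the sense of Liu et al.\ attains height and lookup time $O(\log\log N)$ in $O(N/G)$ space w.h.p., provided that its top is built as a grid and a line. The height bound follows from the worst-case fanout $2\epsilon+1$ and the fact that no cell holds more than $O(\log N)$ keys.

\head{Future Work.}
\ding{182} Our result makes no claim about practical speed. At realistic sizes the standard index already has few levels, and the grid may be larger than the leaf level. Choosing the number of cells from a cost model would be a natural next step.
\ding{183} Our grid uses starting points that need not be keys. It would be interesting to find an equally short proof, still assuming only finite variance, in which every starting point is a key.

\end{document}
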